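\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
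\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}

\title{\textsf{Meshulam's theorem with reflections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Meshulam, extended by Bauschke and Tung, relaxed projections
onto finitely many polyhedra generate bounded sequences in whatever order they
are applied, provided that the relaxation parameters stay away from $2$.

We determine exactly which finite collections of polyhedra in Hilbert space can
be exempted from this proviso, so that they may be reflected while any finitely
many other polyhedra are projected. The answer is a discreteness condition on an
explicit action at infinity. When it fails, projections onto one additional
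halfspace suffice to produce an unbounded sequence. For polytopes in Euclidean
space, the condition says that they intersect pairwise. For halfspaces, it says
that the system is feasible and that its implicit equalities generate a finite
reflection group. For fixed normals and almost all right-hand sides, the
condition also characterizes boundedness under the reflections alone. In
Euclidean space, the main characterization holds for all finite collections of
piecewise affine nonexpansive mappings.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$X\neq\{0\}$ is a real Hilbert space}
\end{equation}
and that
\begin{equation}
\text{$\cD$ is a finite, possibly empty, collection of polyhedra in $X$.}
\end{equation}
Here a \emph{polyhedron} is a nonempty intersection of finitely many closed
halfspaces. We write $P_C$ for the projector onto a nonempty closed convex set
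$C$, and $R_C:=2P_C-\Id$ for its \emph{reflector}. For a collection $\cC$ of such
sets and $\Lambda\subseteq[0,2]$, we put, as in \cite{BT},
\begin{equation}
\cR_{\cC,\Lambda}:=\menge{(1-\lambda)\Id+\lambda P_C}{C\in\cC,\ \lambda\in\Lambda}.
\end{equation}
Thus $\cR_{\cC,\{2\}}$ consists of the reflectors. If $\cS$ is a set of mappings
on $X$, then an \emph{$\cS$-sequence} is a sequence with $x_{n+1}=S_nx_n$, where
$x_0\in X$ and the $S_n\in\cS$ are arbitrary.

The following result was obtained for affine subspaces of Euclidean space by
Aharoni, Duchet, and Wajnryb \cite{ADW} and, with relaxation, by Meshulam
\cite{Meshulam}. In the present form it is due to Bauschke and Tung
\cite[Theorem~3.2]{BT}.

\begin{fact}[Meshulam; Bauschke--Tung]\label{f:M}
If $\cC$ is a finite collection of polyhedra in $X$ and $0\le\lambda<2$, then
every $\cR_{\cC,[0,\lambda]}$-sequence is bounded.
\end{fact}

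No common point is assumed. Later work covers innately regular affine subspaces
\cite{BT2} as well as perturbations and string averaging \cite{RC}, always with
$\lambda<2$. This restriction excludes reflections, on which the methods of
Motzkin and Schoenberg \cite{MS} and of Bauschke and Kruk \cite{BK} are built.
It cannot simply be omitted: \cite[Section~5]{BT} shows that two points on the
real line already give unbounded sequences when the parameters approach $2$. We
therefore ask:
\begin{quote}
\emph{For which collections $\cD$ does Fact~\ref{f:M} remain true, for all $\cC$
and all $\lambda<2$, when the operators in $\cR_{\cD,[0,2]}$ are allowed as well?}
\end{quote}

To state the answer, call a pair $s=(u,t)\in X\times\RR$ with $\norm u=1$ a
\emph{state}, with \emph{direction} $u$ and \emph{height} $t$. It stands for the
point $(r+t)u$, where $r$ is very large. A polyhedron $D$, with recession cone
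$\rec D$ and support function $\sigma_D$, acts on states by
\begin{equation}\label{e:action}
\wh R_D(u,t):=\big(u-2q,\;t-2\sigma_D(q)\big),
\quad\text{where } q:=u-P_{\rec D}u .
\end{equation}

\begin{definition}\label{d:tame}
The collection $\cD$ is \emph{tame} if, for every state $s$ and every $c\in\RR$,
only finitely many states of height at least $c$ can be reached from $s$ by
successive applications of the mappings $\wh R_D$, $D\in\cD$.
\end{definition}

Our results are as follows.
\begin{itemize}[itemsep=0pt]
\item The answer to the question is: exactly the tame collections. If $\cD$ is
not tame, then boundedness fails already for a collection $\cC$ consisting of one
halfspace (Theorem~\ref{t:main}, the main result). Fact~\ref{f:M} is the case
$\cD=\varnothing$, and it is not used in the proof.
\item In Euclidean space, the same characterization holds with arbitrary
piecewise affine nonexpansive mappings in place of reflectors
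(Theorem~\ref{t:PA}).
\item If the normals are fixed, then for all right-hand sides outside the
boundary of a convex cone, tameness is also equivalent to boundedness under the
reflections alone (Theorem~\ref{t:generic}).
\item We make the condition explicit in Euclidean space. Polytopes are tame if
and only if they intersect \emph{pairwise}; the three sides of a triangle are an
example. For affine subspaces and for halfspaces, tameness is governed by finite
groups. A single polyhedron is always tame
(Corollaries~\ref{c:polytopes}, \ref{c:flats}, \ref{c:ri}, and~\ref{c:half}).
\item For finitely many affine nonexpansive mappings of Euclidean space, either
all sequences are bounded or a periodic order gives linear growth, provided that
the linear parts of their compositions have no eigenvalues of modulus one other
than roots of unity (Corollary~\ref{c:affine}).
\end{itemize}

Two earlier phenomena are closely related to the failure of tameness. Protasov and
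Jungers \cite[Section~4]{PJ} obtained unbounded sublinear growth in a switched
system by combining an irrational plane rotation with a projection; see also
\cite{Morris,VM}. Burchard, Chambers, and Dranovski \cite{BCD} determined when
reflectors of halfspaces through the origin have dense trajectories on the
sphere. As to methods, we use induction on the dimension, as Meshulam does, and we
combine it with compactness of the sphere in the manner of Block and Levin's proof
of the perceptron cycling theorem \cite{BL}. The study of a single nonexpansive
mapping through half-lines and linear functionals goes back to Kohlberg
\cite{Kohlberg} and to Kohlberg and Neyman \cite{KN}.

Section~\ref{s:infinity} constructs the action at infinity. Sufficiency and
necessity of tameness are proved in Sections~\ref{s:suff} and~\ref{s:nec}, and are
combined in Section~\ref{s:main}. Section~\ref{s:criteria} contains the explicit
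criteria, and Section~\ref{s:examples} two limiting examples. For undefined
notation, see \cite{BC,RW}.

\section{The action at infinity}\label{s:infinity}

For this section, suppose that
\begin{equation}
\text{$X$ and $Y$ are Euclidean, and $T\colon X\to Y$ is nonexpansive and piecewise affine.}
\end{equation}
The latter means that $X$ is a finite union of polyhedra $Q_j$ on each of which
$Tx=L_jx+c_j$, with $L_j$ linear. The $Q_j$ with nonempty interior already cover
$X$. We keep only those, so that $\norm{L_j}\le1$.

Let $u$ be a unit vector. The ray $\RR_+u$ eventually stays in one piece. Hence
there are unique vectors $T_\infty u$ and $p$, with $\norm{T_\infty u}\le1$, such
that
\begin{equation}\label{e:ray}
T(ru)=rT_\infty u+p\quad\text{for all large $r$.}
\end{equation}
We define
\begin{equation}\label{e:hat}
\wh T(u,t):=\big(T_\infty u,\;t+\scal{p}{T_\infty u}\big)
\quad\text{if }\norm{T_\infty u}=1,
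\end{equation}
and we leave $\wh T(u,t)$ undefined otherwise. For $\kappa>0$, we also need the
convex set
\begin{equation}
W(u,\kappa):=\menge{zu+y}{y\perp u,\ z\ge\kappa(1+\norm y)}.
\end{equation}

\begin{lemma}\label{l:local}
The mapping $\wh T$ is continuous, and its domain is closed. Moreover, let
$s=(u,t)$ and suppose that $\wh Ts=(u',t+g)$. Then there exist $\kappa>0$ and a
piecewise affine nonexpansive mapping $T^u\colon u^\perp\to(u')^\perp$ such that
the following hold.
\begin{enumerate}[\rm(i)]
\item\label{l:i} $\scal{Tx}{u'}\ge\scal xu+g$ for every $x\in X$.
\item\label{l:ii} $T(zu+y)=(z+g)u'+T^uy$ whenever $y\perp u$ and
$zu+y\in W(u,\kappa)$.
\item\label{l:iii} Let $0<\theta<\pi/2$ with $\kappa\tan\theta<1$, and let $s_1$
be a state of $u^\perp$. Then
\begin{equation}
\wh T\big((\cos\theta)s+(\sin\theta)s_1\big)
=(\cos\theta)\wh Ts+(\sin\theta)\wh{T^u}s_1,
\end{equation}
where either side is defined if and only if the other is.
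\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:i}: For large $r$ we have $\norm{ru'+p-Tx}\le\norm{ru-x}$. Subtracting $r$
and letting $r\to\infty$ gives $\scal{p-Tx}{u'}\le-\scal xu$.

\ref{l:ii}: Let $J:=\{j\mid u\in\rec Q_j\}$. If $j\notin J$, then one of the
inequalities $\scal ax\le\beta$ defining $Q_j$ has $\scal au>0$. So, for large
$\kappa$, the set $W:=W(u,\kappa)$ meets only pieces with $j\in J$.

Let $j\in J$ and $x\in Q_j$. Then $T(x+ru)=Tx+rL_ju$ for $r\geq 0$, and this point
is within $\norm x$ of $T(ru)$. Hence $L_ju=u'$. Since $\norm{L_j^*u'}\le1$ and
$\scal{L_j^*u'}{u}=1$, we get $L_j^*u'=u$. Therefore
\begin{equation}\label{e:const}
(\forall x\in Q_j)\quad\scal{Tx}{u'}-\scal xu=\scal{c_j}{u'}.
\end{equation}
The left side of \eqref{e:const} is continuous and takes finitely many values on
the connected set $W$. It is thus constant on $W$, with value $g$ by
\eqref{e:ray}. Also, $T(x+ru)=Tx+ru'$ for $x\in W$ and $r\ge0$. Consequently, for
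$y\perp u$, the vector
\[
T^uy:=T(zu+y)-(z+g)u'
\]
is orthogonal to $u'$ and does not depend on $z\ge\kappa(1+\norm y)$. Using the
same $z$ for two points shows that $T^u$ is nonexpansive. The projections of the
$Q_j$, $j\in J$, onto $u^\perp$ are polyhedra covering $u^\perp$, and on them
$T^uy=L_jy+c_j-gu'$. So $T^u$ is piecewise affine.

\ref{l:iii}: Let $y$ be the direction of $s_1$, and write $T^u(ry)=ry'+p'$ for
large $r$; here $y'$ and $p'$ are orthogonal to $u'$. By \ref{l:ii}, for large $r$,
\[
T\big(r((\cos\theta)u+(\sin\theta)y)\big)
=r\big((\cos\theta)u'+(\sin\theta)y'\big)+(gu'+p').
\]
The coefficient of $r$ is a unit vector exactly when $y'$ is, and its inner
product with $gu'+p'$ equals $g\cos\theta+\scal{p'}{y'}\sin\theta$.

Finally, every $Q_j$ with $j\in J$ meets $W$, so $g=\scal{c_j}{L_ju}$. The cones
$\rec Q_j$ cover $X$. Thus the domain of $\wh T$ is the union of the finitely many
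closed sets $\{(u,t)\mid u\in\rec Q_j,\ \norm u=\norm{L_ju}=1\}$, and on each of
them $\wh T(u,t)=(L_ju,t+\scal{c_j}{L_ju})$. This proves the first assertion.
\end{proof}

Projectors onto polyhedra are piecewise affine \cite[Example~12.31]{RW}, and their
relaxations with parameters in $[0,2]$ are nonexpansive. We now compute their
actions.

\begin{lemma}\label{l:poly}
Let $D$ be a polyhedron in $X$. For $T=R_D$, the definitions \eqref{e:action} and
\eqref{e:hat} agree. For $T=(1-\lambda)\Id+\lambda P_D$ with $0<\lambda<2$, the
mapping $\wh T$ is the identity on its domain.
\end{lemma}

\begin{proof}
Let $\norm u=1$, $k:=P_{\rec D}u$, and $q:=u-k$, so that $k\perp q$. As $D$ is the
sum of a polytope and $\rec D$, we have $P_D(ru)/r=P_{D/r}u\to k$. Hence
$P_D(ru)=rk+p$ for some $p$ and all large $r$. For such $r$,
\[
(\forall x\in D)\quad\scal{rq-p}{x-rk-p}\le0 .
\]
Taking $x=(r\pm1)k+p$ gives $\scal pk=0$. The inequality then reads
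$\scal{rq-p}{x-p}\le0$. Letting $r\to\infty$, and noting that
$\scal q{rk+p}=\scal qp$, we obtain $\sigma_D(q)=\scal qp$.

For $T=(1-\lambda)\Id+\lambda P_D$, we have $T(ru)=r(k+(1-\lambda)q)+\lambda p$.
If $\lambda=2$, this gives \eqref{e:action}. If $0<\lambda<2$, then
$\norm{T_\infty u}=1$ only for $q=0$. In that case the direction is unchanged, and
the height changes by $\lambda\scal pk=0$.
\end{proof}

\section{Tameness implies boundedness}\label{s:suff}

Reflections carry a distant point from one direction to another. An induction on
the dimension must therefore follow several spaces $u^\perp$ at once, and we
enlarge the setting accordingly.

A \emph{network of dimension $d$} is a finite directed graph, with loops and
multiple edges allowed, in which each vertex $v$ carries a $d$-dimensional
Euclidean space $X_v$ and each edge $e$ from $v$ to $v'$ carries a piecewise affine
nonexpansive mapping $T_e\colon X_v\to X_{v'}$. A \emph{step} along $e$ is the
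mapping $T_e$ or, if $e$ is a loop, any of the mappings $(1-\alpha)\Id+\alpha T_e$
with $\alpha\in[0,1]$. A \emph{trajectory} is a sequence of points obtained by
taking steps along a walk in the graph.

The states of the network are those of the spaces $X_v$, which we regard as
disjoint. A \emph{transition} leads from a state $s$ to a state $\wh T_es$, and a
\emph{chain} is a finite or infinite sequence of states linked by transitions. The
network is \emph{tame} if, for every state $s$ and every $c\in\RR$, only finitely
many states of height at least $c$ are reachable from $s$ by chains.

A finite collection $\cT$ of piecewise affine nonexpansive self-mappings of a
Euclidean space is a network with one vertex. For reflectors of polyhedra, this
notion of tameness agrees with Definition~\ref{d:tame} by Lemma~\ref{l:poly}.

\begin{theorem}\label{t:suff}
For every tame network $\cN$, there exists $M\ge0$ such that all trajectories
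satisfy $\norm{x_n}\le\norm{x_0}+M$ for all $n$.
\end{theorem}

\begin{proof}
We use induction on the dimension $d$. The case $d=0$ is trivial, so let $d\ge1$.
Fix $c\ge0$ such that $\norm{T_ex}\le\norm x+c$ for all $e$ and $x$. Call a
trajectory $x_0,\dots,x_m$ \emph{outgoing} if $\norm{x_n}\ge\norm{x_0}$ for all
$n\le m$.

\medskip\noindent
\textbf{Claim.} \emph{For every vertex $v$ and every unit vector $u_0\in X_v$,
there exist $\kappa,B>0$ such that every outgoing trajectory $x_0,\dots,x_m$ with
$x_0\in W(u_0,\kappa)$ satisfies $\norm{x_m}\le\norm{x_0}+B$.}

\medskip
We first deduce the theorem from the Claim. The set $W(u_0,\kappa)$ contains all
points of large norm whose direction is near $u_0$. By compactness of the unit
spheres, there are $r,B_*>0$ such that $\norm{x_m}\le\norm{x_0}+B_*$ for every
outgoing trajectory with $\norm{x_0}\ge r$. Now take any trajectory with $x_0=0$
and $\norm{x_m}\ge r$. Let $j<m$ be the last index with $\norm{x_j}<r$, and let
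$k\in\{j+1,\dots,m\}$ minimize $\norm{x_k}$. Then
$r\le\norm{x_k}\le\norm{x_{j+1}}\le r+c$, and $x_k,\dots,x_m$ is outgoing. Hence
$\norm{x_m}\le M:=r+c+B_*$. The bound for arbitrary $x_0$ follows because steps are
nonexpansive.

We prove the Claim in three parts.

\medskip\noindent
\textbf{Part 1: a network of dimension $d-1$.}
Let $F_0$ be the set of states of height at least $-1$ that are reachable from
$s_0:=(u_0,0)$, including $s_0$. Let $F$ consist of $F_0$ and all states obtained
from $F_0$ by one transition. Both sets are finite. Put
\[
B:=1+\max\menge{|t|}{(u,t)\in F}.
\]
Define a network $\cN'$ with vertex set $F$ as follows. The vertex $s=(u,t)$
carries the space $u^\perp$. Whenever $s\in F_0$ and $\wh T_es$ is defined, there
is an edge from $s$ to $\wh T_es$ carrying $T_e^u$.

Choose $\theta$ so small that Lemma~\ref{l:local}\ref{l:iii} applies to all these
edges. Send the state $s_1$ of $\cN'$ at the vertex $s$ to the state
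$(\cos\theta)s+(\sin\theta)s_1$ of $\cN$. This assignment takes chains to chains
and is at most $|F|$-to-one. It takes a state of height $\tau$ to one of height at
least $\tau\sin\theta-B$. Hence $\cN'$ is tame. Let $M'$ be the constant that the
induction hypothesis provides for $\cN'$.

\medskip\noindent
\textbf{Part 2: a single step.}
We show that there are $\kappa_1,L>0$ with the following property. Let
$s=(u,t)\in F_0$, let $x=zu+y\in W(u,\kappa_1)$ with $y\perp u$, and let $x^+$ be
obtained from $x$ by one step, where
\begin{equation}\label{e:nodrop}
\norm{x^+}\ge\norm x-B.
\end{equation}
Then there are $s^+=(u^+,t^+)\in F$ and $\delta\in[0,L]$ such that
\begin{equation}\label{e:step}
x^+=(z+t^+-t-\delta)\,u^++NSy .
\end{equation}
Here $S$ is either a step of $\cN'$ from $s$ to $s^+$, or the identity with
$s^+=s$, and $N$ is a nonexpansive self-mapping of $(u^+)^\perp$ with
\begin{equation}\label{e:N}
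(\forall w\perp u^+)\quad\norm{Nw-w}\le L\delta(1+\norm w).
\end{equation}
In words, every deviation from $\cN'$ is paid for by a proportional loss $\delta$
in the radial direction.

There are finitely many states $s\in F_0$ and edges $e$, so we may fix both. Write
$T:=T_e$ and $u':=T_\infty u$. By \eqref{e:ray} and nonexpansiveness,
\begin{equation}\label{e:unif}
x/z\to u\quad\text{and}\quad Tx/z\to u'
\quad\text{uniformly on $W(u,\kappa_1)$ as $\kappa_1\to\infty$.}
\end{equation}
In what follows $\kappa_1$ is sufficiently large; in particular,
Lemma~\ref{l:local}\ref{l:ii} applies to $x$ whenever $\norm{u'}=1$.

\emph{Case 1: $e$ is not a loop.} Then $x^+=Tx$, and \eqref{e:nodrop} and
\eqref{e:unif} force $\norm{u'}=1$. Take $s^+=\wh Ts$, $S=T^u$, $N=\Id$, and
$\delta=0$.

In the remaining cases, $e$ is a loop and $x^+=(1-\alpha)x+\alpha Tx$.

\emph{Case 2: $u'=u$.} Then $\wh Ts=(u,t+g)$, and $g\le0$ because all the states
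$(u,t+ng)$ are reachable from $s$. We have
\[
x^+=(z+\alpha g)u+(1-\alpha)y+\alpha T^uy .
\]
Take $s^+=s$ and $\delta=-\alpha g$. If $g=0$, then $T^u$ is carried by a loop of
$\cN'$, and we take $S=(1-\alpha)\Id+\alpha T^u$ and $N=\Id$. If $g<0$, we take
$S=\Id$ and $N=(1-\alpha)\Id+\alpha T^u$. Then
$\norm{Nw-w}\le(\delta/|g|)(2\norm w+\norm{T^u0})$, which gives \eqref{e:N}.

\emph{Case 3: $u'\ne u$.} Put $\gamma:=1-\scal u{u'}>0$ and $\xi:=Tx-x$. By
\eqref{e:unif},
\begin{equation}\label{e:xi}
\norm\xi\le3z,\qquad\scal\xi u\le-\tfrac12\gamma z,\qquad
\text{and}\quad\scal\xi{u'}\ge\tfrac12\gamma z\ \text{ if }\norm{u'}=1 .
\end{equation}
Since $B\le\norm x\le2z$, it follows from \eqref{e:nodrop} that
\begin{align*}
\tfrac14\alpha(1-\alpha)\gamma^2z^2
&\le\alpha(1-\alpha)\norm\xi^2
=(1-\alpha)\norm x^2+\alpha\norm{Tx}^2-\norm{x^+}^2\\
&\le(\norm x+c)^2-(\norm x-B)^2\le4(B+c)z+c^2 .
\end{align*}
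Thus $\min\{\alpha,1-\alpha\}\norm\xi\le L_0$, where $L_0$ depends only on $B$,
$c$, and $\gamma$.

If $\alpha\le\frac12$, write $x^+=x+\omega$ with $\omega:=\alpha\xi$, and take
$s^+=s$ and $S=\Id$. If $\alpha>\frac12$, write $x^+=Tx+\omega$ with
$\omega:=-(1-\alpha)\xi$. Then $\norm{Tx}\ge\norm x-B-L_0$, which forces
$\norm{u'}=1$, and we take $s^+=\wh Ts$ and $S=T^u$. In both situations,
\eqref{e:xi} shows that $\delta:=-\scal\omega{u^+}$ satisfies
$\gamma\norm\omega/6\le\delta\le L_0$. Let $N$ be the translation by the component
of $\omega$ orthogonal to $u^+$. Then \eqref{e:step} and \eqref{e:N} hold.

\medskip\noindent
\textbf{Part 3: following an outgoing trajectory.}
Put $E:=\max\{2B+L,\,(1+M')\exp(L(B+L))\}$. Choose $\kappa$ so large that every
$x_0=z_0u_0+y_0\in W(u_0,\kappa)$, with $y_0\perp u_0$, satisfies
\begin{equation}\label{e:kappa}
z_0-E\ge\kappa_1(1+\norm{y_0}+E)\quad\text{and}\quad z_0\ge E^2+E\norm{y_0}.
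\end{equation}
Let $x_0,\dots,x_m$ be an outgoing trajectory starting at such a point.

Suppose that its first $n$ steps have the form \eqref{e:step}, with states
$s_k=(u_k,t_k)$ and data $\delta_k,S_k,N_k$, and that
$\ell_n:=\delta_0+\dots+\delta_{n-1}\le B+L$. We assert that then
\begin{equation}\label{e:track}
x_n=(z_0+t_n-\ell_n)u_n+y_n,\quad y_n\perp u_n,\quad
|t_n-\ell_n|\le E,\quad\norm{y_n}\le\norm{y_0}+E .
\end{equation}
Only the last inequality needs proof. Let $a_0=b_0=0$, $a_{k+1}:=S_ka_k$, and
$b_{k+1}:=N_kS_kb_k$. Apart from repetitions, $(a_k)$ is a trajectory of $\cN'$,
so $\norm{a_k}\le M'$. Put $\rho_k:=1+M'+\norm{b_k-a_k}$. Then
$1+\norm{S_kb_k}\le\rho_k$, and \eqref{e:N} gives
$\rho_{k+1}\le(1+L\delta_k)\rho_k$. Hence
$\norm{b_n}\le\rho_n\le(1+M')\exp(L\ell_n)\le E$. Since
$\norm{y_n-b_n}\le\norm{y_0}$ by nonexpansiveness, \eqref{e:track} follows.

We now show by induction on $n\le m$ that the first $n$ steps have the form
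\eqref{e:step} and that
\begin{equation}\label{e:inv}
s_n\in F_0,\qquad\ell_n\le B,\qquad\norm{x_n}\le\norm{x_0}+B .
\end{equation}
This is clear for $n=0$. Assume it for some $n<m$. By \eqref{e:track} and
\eqref{e:kappa}, we have $x_n\in W(u_n,\kappa_1)$. Moreover,
$\norm{x_{n+1}}\ge\norm{x_0}\ge\norm{x_n}-B$. So Part~2 applies to the next step,
and $\ell_{n+1}\le B+L$. Using \eqref{e:track} at $n+1$ and \eqref{e:kappa}, we get
\[
0\le\norm{x_{n+1}}^2-\norm{x_0}^2
\le2z_0(t_{n+1}-\ell_{n+1})+2E^2+2E\norm{y_0}
\le2z_0(t_{n+1}-\ell_{n+1}+1).
\]
Hence $0\le\ell_{n+1}\le t_{n+1}+1\le B$. In particular $t_{n+1}\ge-1$, so
$s_{n+1}\in F_0$. Also $\norm{x_{n+1}}^2\le\norm{x_0}^2+2Bz_0\le(\norm{x_0}+B)^2$.
This proves \eqref{e:inv} for $n+1$. The case $n=m$ is the Claim.
\end{proof}

\section{Boundedness implies tameness}\label{s:nec}

Here we suppose that $X$ is Euclidean and that
\begin{equation}\label{e:T}
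\text{$\cT$ is a finite collection of piecewise affine nonexpansive mappings $X\to X$.}
\end{equation}
The \emph{rise} of a finite chain is its last height minus its first height.

For a set $\cS$ of nonexpansive mappings, let $O(\cS)$ be the closure of the set of
points that can be reached from $0$, including $0$. This set is invariant under
$\cS$. If it is unbounded, then by nonexpansiveness points of arbitrarily large
norm can be reached from every point. Concatenating such excursions shows that
\begin{equation}\label{e:concat}
\text{if every $\cS$-sequence is bounded, then $O(\cS)$ is compact}
\end{equation}
(compare \cite[Section~6]{RC}). Next, let $O$ be any nonempty compact set that is
invariant under $\cT$. Taking the supremum over $x\in O$ in
Lemma~\ref{l:local}\ref{l:i}, we find that
\begin{equation}\label{e:mono}
\text{$\sigma_O(u)-t$ is nondecreasing along every chain.}
\end{equation}
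In particular, if such a set exists, then no chain has rise larger than
$2\max_{x\in O}\norm x$.

\begin{lemma}\label{l:cluster}
Suppose that the rises of the chains of $\cT$ are bounded above and that $\cT$ is
not tame. Then there is a bounded infinite chain with infinitely many cluster
points.
\end{lemma}

\begin{proof}
Let $M$ bound the rises. Suppose that infinitely many states of height at least $c$
are reachable from $s=(u,t)$. The chains leading to them have all their heights in
$[c-M,t+M]$. Each state has finitely many successors. By K\H{o}nig's lemma, there
is therefore a bounded chain of pairwise distinct states $s_n=(u_n,t_n)$, say
$s_{n+1}=\wh T_ns_n$ with $T_n\in\cT$.

Assume that it has finitely many cluster points, and let $s_n^*=(u_n^*,t_n^*)$ be
one that is nearest to $s_n$. Then $s_n-s_n^*\to0$. The triple
$(T_n,s_n^*,s_{n+1}^*)$ takes finitely many values. For large $n$, its value is one
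that occurs infinitely often. Passing to the limit along these occurrences, and
using the first assertion of Lemma~\ref{l:local}, we get $\wh T_ns_n^*=s_{n+1}^*$.

Now Lemma~\ref{l:local}\ref{l:iii}, applied at the finitely many states $s_n^*$,
gives $\scal{u_{n+1}}{u_{n+1}^*}=\scal{u_n}{u_n^*}$ for large $n$. (This is trivial
if $u_n=u_n^*$.) These inner products tend to $1$, so $u_n=u_n^*$ for large $n$.
The change of height in a transition depends only on the mapping and the direction.
Hence $t_n-t_n^*$ is eventually constant, and thus eventually zero. So $s_n=s_n^*$
for large $n$, although the $s_n$ are distinct. This is a contradiction.
\end{proof}

\begin{theorem}\label{t:nec}
Suppose that, for every closed halfspace $H$, every $(\cT\cup\{P_H\})$-sequence is
bounded. Then $\cT$ is tame.
\end{theorem}

\begin{proof}
By \eqref{e:concat}, the set $O_0:=O(\cT)$ is compact. Put
$\mu:=\max_{x\in O_0}\norm x$, and assume that $\cT$ is not tame. By \eqref{e:mono}
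and Lemma~\ref{l:cluster}, some bounded chain has an infinite compact set $\Omega$
of cluster points. By \eqref{e:mono} again, for every nonempty compact
$\cT$-invariant set $O$,
\begin{equation}\label{e:constOmega}
\text{$\sigma_O(u)-t$ is constant on $\Omega$.}
\end{equation}
Taking $O=O_0$, we see that a state in $\Omega$ is determined by its direction. So
the compact set $U$ of these directions is infinite. Furthermore,
\eqref{e:constOmega} shows that $\sigma_O-\sigma_{O_0}$ is constant on $U$. Thus
\begin{equation}\label{e:Lip}
\text{$\sigma_O$ is $\mu$-Lipschitz on $U$, with the same $\mu$ for every such $O$.}
\end{equation}

Choose $u\in U$ and $w_k\in U\smallsetminus\{u\}$ such that $w_k\to u$ and
$(w_k-u)/\norm{w_k-u}$ converges to a unit vector $a$. Then $a\perp u$. Let
\[
H:=\menge{x\in X}{\scal ax\ge\mu+1}
\quad\text{and}\quad O:=O(\cT\cup\{P_H\}).
\]
By \eqref{e:concat}, $O$ is compact. Take $x\in O$ with $\scal xu=\sigma_O(u)$, and
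set $p:=P_Hx\in O$. Since $a\perp u$, we still have $\scal pu=\sigma_O(u)$.
Therefore \eqref{e:Lip} yields
\[
\mu\ge\frac{\sigma_O(w_k)-\sigma_O(u)}{\norm{w_k-u}}
\ge\frac{\scal p{w_k-u}}{\norm{w_k-u}}\longrightarrow\scal pa\ge\mu+1,
\]
which is absurd.
\end{proof}

\section{Extension to reflections}\label{s:main}

\subsection*{Piecewise affine mappings in Euclidean space}

\begin{theorem}\label{t:PA}
Let $X$ be Euclidean, let $\cT$ be as in \eqref{e:T}, and let $\cT^{\rm rel}$ be
the set of all mappings $(1-\alpha)\Id+\alpha T$ with $T\in\cT$ and
$\alpha\in[0,1]$. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\cT$ is tame.
\item For every finite collection $\cC$ of polyhedra and every
$\lambda\in\left[0,2\right[$, there exists $M\ge0$ such that every
$(\cT^{\rm rel}\cup\cR_{\cC,[0,\lambda]})$-sequence satisfies
$\sup_n\norm{x_n}\le\norm{x_0}+M$.
\item For every closed halfspace $H$, every $(\cT\cup\{P_H\})$-sequence is bounded.
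\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) holds. We may assume that $\lambda>0$. Adjoin the mappings
$(1-\lambda)\Id+\lambda P_C$, $C\in\cC$, to $\cT$. By Lemma~\ref{l:poly}, no new
states become reachable, so the enlarged collection is a tame network with one
vertex. Its steps are the members of $\cT^{\rm rel}\cup\cR_{\cC,[0,\lambda]}$. Thus
(ii) follows from Theorem~\ref{t:suff}. Clearly (ii) implies (iii), and (iii)
implies (i) by Theorem~\ref{t:nec}.
\end{proof}

In view of (iii), tameness does not depend on the choice of the origin.

\subsection*{Polyhedra in Hilbert space}

We now allow $X$ to be infinite-dimensional, and we reduce to finite dimensions as
in \cite[Section~3]{BT}. Let $Y\neq\{0\}$ be a finite-dimensional subspace that
contains the normals of the inequalities defining a polyhedron $D$. Then
\begin{equation}\label{e:split}
D=(D\cap Y)+Y^\perp\quad\text{and}\quad P_D=P_{D\cap Y}P_Y+P_{Y^\perp}.
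\end{equation}
Formula \eqref{e:action} defines a positively homogeneous mapping on all of
$X\times\RR$. It fixes the $Y^\perp$-component and acts as $\wh R_{D\cap Y}$ on
$Y\times\RR$. Hence, if $Y$ contains the normals of all members of $\cD$, then
\begin{equation}\label{e:tameY}
\text{$\cD$ is tame in $X$}\quad\Longleftrightarrow\quad
\text{$\{D\cap Y\}_{D\in\cD}$ is tame in $Y$.}
\end{equation}

\begin{theorem}[main result]\label{t:main}
For a finite collection $\cD$ of polyhedra in the Hilbert space $X$, the following
are equivalent:
\begin{enumerate}[\rm(i)]
\item\label{m:i} $\cD$ is tame.
\item\label{m:ii} For every finite collection $\cC$ of polyhedra and every
$\lambda\in\left[0,2\right[$, there exists $M\ge0$ such that every
$(\cR_{\cD,[0,2]}\cup\cR_{\cC,[0,\lambda]})$-sequence satisfies
\begin{equation}
(\forall\nnn)\quad\norm{x_n}\le\norm{x_0}+M .
\end{equation}
\item\label{m:iii} For every closed halfspace $H$, every
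$(\cR_{\cD,[0,2[}\cup\{P_H\})$-sequence is bounded.
\item\label{m:iv} For every closed halfspace $H$, every
$(\cR_{\cD,\{2\}}\cup\{P_H\})$-sequence is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m:i}$\Rightarrow$\ref{m:ii}: Choose $Y$ to contain the normals of all members
of $\cC\cup\cD$. By \eqref{e:split}, a sequence starting at $0$ stays in $Y$ and is
generated by the traces of the polyhedra on $Y$. By \eqref{e:tameY} and
Theorem~\ref{t:PA}, all such sequences lie in one ball of radius $M$ about $0$.
Nonexpansiveness gives the bound for every $x_0$.

\ref{m:ii}$\Rightarrow$\ref{m:iii}: Take $\cC=\{H\}$ and $\lambda=1$.

\ref{m:iii}$\Rightarrow$\ref{m:iv}: Let $(x_n)_\nnn$ be a sequence as in
\ref{m:iv}. Whenever step $n$ uses $R_D$, replace the parameter $2$ by some
$\lambda_n\in\left[0,2\right[$ with $(2-\lambda_n)\norm{x_n-P_Dx_n}\le2^{-n}$. By
nonexpansiveness, the modified sequence from $x_0$ stays within distance $2$ of
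$(x_n)_\nnn$. It is bounded by \ref{m:iii}.

\ref{m:iv}$\Rightarrow$\ref{m:i}: Choose $Y$ as in \eqref{e:tameY}. If $H$ is a
closed halfspace of $Y$, then $H+Y^\perp$ is one of $X$. Now apply \eqref{e:split},
Theorem~\ref{t:nec} in $Y$, and \eqref{e:tameY}.
\end{proof}

\subsection*{Reflections alone}

For generic data, the additional halfspace in Theorem~\ref{t:main}\ref{m:iv} is not
needed. Let $I$ be the disjoint union of finite sets $I_1,\dots,I_m$, and fix unit
vectors $(a_i)_{i\in I}$ in $X$. For $b\in\RR^I$, put
\[
D_k(b):=\menge{x\in X}{(\forall i\in I_k)\ \scal{a_i}x\le b_i},
\qquad\cD(b):=\{D_1(b),\dots,D_m(b)\}.
\]
Let $\mathbf B$ be the convex cone of those $b$ for which every $D_k(b)$ is
nonempty, and let $\mathbf 1:=(1,\dots,1)$.

\begin{theorem}\label{t:generic}
There is a convex cone $\mathbf G$, with $\RR^I_+\subseteq\mathbf G\subseteq\mathbf B$,
such that:
\begin{enumerate}[\rm(i)]
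\item If $b\in\mathbf B\smallsetminus\mathbf G$, then some
$\cR_{\cD(b),\{2\}}$-sequence is unbounded.
\item If $b\in\mathbf G$ and $\varepsilon>0$, then $\cD(b+\varepsilon\mathbf 1)$ is
tame.
\end{enumerate}
Consequently, for every $b\in\mathbf B$ outside the boundary of $\mathbf G$, and so
for Lebesgue almost every $b\in\mathbf B$, all $\cR_{\cD(b),\{2\}}$-sequences are
bounded if and only if $\cD(b)$ is tame.
\end{theorem}

\begin{proof}
By \eqref{e:split} and \eqref{e:tameY}, we may assume that $X$ is Euclidean. Let
$\mathbf G$ be the set of $b\in\mathbf B$ for which the rises of the chains of
$\cD(b)$ are bounded above. Then (i) follows from \eqref{e:concat} and
\eqref{e:mono}.

The recession cones do not depend on $b$. So a starting direction and indices
$k_0,\dots,k_{N-1}$ determine the directions $u_n$ and the vectors
$q_n=\frac12(u_n-u_{n+1})$ independently of $b$. The rise of the chain is
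\[
-2\sum_{n<N}\sigma_{D_{k_n}(b)}(q_n).
\]
It is nonpositive for $b\in\RR_+^I$. It is also sublinear in $b\in\mathbf B$,
because $D_k(b)+D_k(b')\subseteq D_k(b+b')$ and $D_k(rb)=rD_k(b)$ for $r>0$. Thus
$\mathbf G$ is a convex cone containing $\RR_+^I$.

Let $b\in\mathbf G$, with rises at most $M$. The set $D_k(b+\varepsilon\mathbf 1)$
contains the $\varepsilon$-neighbourhood of $D_k(b)$. Hence every chain of
$\cD(b+\varepsilon\mathbf 1)$ satisfies
\[
t_N-t_0\le M-\varepsilon\sum_{n<N}\norm{u_{n+1}-u_n}.
\]
So its rises are bounded above, and a bounded infinite chain has
$\sum_n\norm{q_n}<\infty$. On its domain, the support function of a polyhedron
agrees with that of a polytope. Therefore $|t_{n+1}-t_n|\le L\norm{q_n}$ for some
constant $L$, and the chain converges. Lemma~\ref{l:cluster} now gives (ii).

Finally, every interior point of $\mathbf G$ has the form $b+\varepsilon\mathbf 1$
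with $b\in\mathbf G$ and $\varepsilon>0$, and the boundary of a convex set has
measure zero.
\end{proof}

\section{Explicit criteria}\label{s:criteria}

From now on,
\begin{equation}
\text{$X$ is Euclidean, and $\cT$ is as in \eqref{e:T}.}
\end{equation}
Polyhedra in Hilbert space can be tested by way of \eqref{e:tameY}. By a
\emph{composition} we mean a finite composition of members of $\cT$. We use the
fact that a nonexpansive self-mapping of $X$ with a bounded sequence of iterates
has a fixed point \cite[Theorem~1]{BP}.

\subsection{Finitely many directions}

\begin{proposition}\label{p:finite}
Suppose that only finitely many directions are reachable from each state. Then the
following are equivalent: $\cT$ is tame; every $\cT$-sequence is bounded; every
composition has a fixed point; no chain that ends in its initial direction has
positive rise. If these conditions fail, then some composition $T$ satisfies
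$\varliminf_n\norm{T^nx}/n>0$ for every $x\in X$.
\end{proposition}

\begin{proof}
The first condition implies the second by Theorem~\ref{t:suff}, and the second
implies the third. Suppose that a chain from the direction $u$ back to $u$ has rise
$g>0$, and let $T$ be the corresponding composition. By
Lemma~\ref{l:local}\ref{l:i}, $\scal{T^nx}u\ge\scal xu+ng$. This shows that the
third condition implies the fourth, and it also gives the last assertion.

Now assume the fourth condition. The chains from a given state are walks in a
finite directed graph of directions, weighted by the changes of height. Each walk
decomposes into a simple path and simple cycles, and the cycles have nonpositive
weight. So the reachable heights lie in a set $A-(\NN g_1+\dots+\NN g_k)$, with $A$
finite and all $g_i>0$. Only finitely many of them exceed any given number. Thus
$\cT$ is tame.
\end{proof}

\begin{corollary}[polytopes]\label{c:polytopes}
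A finite collection $\cD$ of nonempty polytopes is tame if and only if every two of
its members intersect. This is also equivalent to the boundedness of all
$\cR_{\cD,\{2\}}$-sequences.
\end{corollary}

\begin{proof}
Here $\wh R_D(u,t)=(-u,t-2\sigma_D(u))$, so Proposition~\ref{p:finite} applies. A
chain from $u$ to $u$ is a concatenation of chains with two transitions. These have
the rises
\[
-2\sigma_D(u)-2\sigma_{D'}(-u)=-2\sigma_{D-D'}(u),\quad\text{where }D,D'\in\cD .
\]
Finally, $\sigma_{D-D'}\ge0$ everywhere if and only if $0\in D-D'$.
\end{proof}

\subsection{Affine mappings}

We need Schur's theorem \cite[Theorem~36.2]{CR}: a finitely generated group of
complex matrices is finite if each of its elements has finite order. The induction
on the rank below is modelled on arguments for the Burnside problem for matrix
semigroups; see \cite{MZ}.

\begin{corollary}[affine mappings]\label{c:affine}
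Suppose that the members of $\cT$ are affine, and consider the condition
\begin{equation}\label{e:roots}
\parbox{0.8\textwidth}{every eigenvalue of modulus one of the linear part of a
composition is a root of unity.}
\end{equation}
Then $\cT$ is tame if and only if \eqref{e:roots} holds and every composition has a
fixed point. Under \eqref{e:roots}, either every $\cT$-sequence is bounded, or the
iterates of some composition grow linearly.
\end{corollary}

\begin{proof}
Suppose that $\cT$ is tame, and let $T$ be a composition. By Theorem~\ref{t:suff}, it
has a fixed point, which we take as the origin. Assume that $T$ has an eigenvector
$u+\mathrm{i}v$ whose eigenvalue has modulus one and is not a root of unity. Then $u$
and $v$ are linearly independent, and we may assume that $\norm u=1$. The vectors
$T^nu$ are pairwise distinct. They are unit vectors, because $\norm T\leq 1$ and
$\norm{T^nu}^2+\norm{T^nv}^2$ is constant. For affine mappings, the inequality in
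Lemma~\ref{l:local}\ref{l:i} is an equality, by \eqref{e:const}. Applying it along
the trajectory of $0$ shows that all the states $(T^nu,0)$ are reachable from
$(u,0)$. This contradicts tameness, so \eqref{e:roots} holds.

The remaining assertions follow from Proposition~\ref{p:finite} once we show that
\eqref{e:roots} implies its hypothesis. For a word $w$ in the alphabet $\cT$, let
$L_w$ be the linear part of the corresponding composition, read from left to right.
Let $\varphi_w$ be the restriction of $L_w$ to the subspace
$\{u\mid\norm{L_wu}=\norm u\}=\ker(\Id-L_w^*L_w)$, and call the dimension of this
subspace the \emph{rank} of $w$. Concatenation of words corresponds to composition
of the partially defined isometries $\varphi_w$. In particular, the rank of a word
is at most that of each of its factors. The directions reachable from $u$ are the
vectors $\varphi_wu$. So it suffices to show, by downward induction on $r$, that
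words of rank at least $r$ give only finitely many $\varphi_w$. This is vacuous for
$r>\dim X$.

Assume it for $r+1$, and let $w$ have rank $r$. By repeatedly removing the shortest
nonempty prefix of rank $r$, we write $w=w_1\cdots w_kw'$. Here $w'$, as well as
each $w_i$ without its last letter, is empty or has rank greater than $r$. Hence
$\varphi_{w'}$ belongs to a fixed finite set, and the $\varphi_{w_i}$ belong to a
fixed finite set $\Psi$ of mappings $\varphi_{w''}$ of rank $r$. Since $w$ has rank
$r$, the range of $\varphi_{w_i}$ is the domain of $\varphi_{w_{i+1}}$. Thus
$\varphi_{w_1\cdots w_k}$ is the product along a walk in the finite directed graph
whose edges are the members of $\Psi$ and whose vertices are their domains and
ranges.

Fix a vertex $V$. The products along closed walks at $V$ are orthogonal mappings of
$V$, and they have finite order by \eqref{e:roots}. So they form a group $\Gamma_V$.
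For each vertex $U$ in the strong component of $V$, fix products
$\pi_U\colon V\to U$ and $\pi_U'\colon U\to V$ along walks, with $\pi_V=\Id$. Then
$\pi_U^{-1}=(\pi_U'\pi_U)^{-1}\pi_U'$ is also a product along a walk. Hence
$\Gamma_V$ is generated by the finitely many elements $\pi_{U'}^{-1}\psi\pi_U$, where
$\psi\colon U\to U'$ is an edge of the component. By Schur's theorem, $\Gamma_V$ is
finite. The products along walks from $V$ to $U$ lie in the finite set
$\pi_U\Gamma_V$. A walk changes its strong component only a bounded number of times,
so there are finitely many products in all.
\end{proof}

\begin{corollary}[affine subspaces]\label{c:flats}
A finite collection of affine subspaces is tame if and only if its reflectors
generate a finite group.
\end{corollary}

\begin{proof}
An affine isometry has finite order exactly when it has a fixed point and all
eigenvalues of its linear part are roots of unity. Groups of affine isometries are
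matrix groups, so Corollary~\ref{c:affine} and Schur's theorem apply.
\end{proof}

\subsection{Polyhedra with a common point}

If every member of $\cD$ contains $0$, then no transition increases the height. Call
a transition \emph{level} if it preserves the height, that is, if $\sigma_D(q)=0$ in
\eqref{e:action}.

\begin{proposition}\label{p:level}
Suppose that $0\in D$ for every $D\in\cD$. Then $\cD$ is tame if and only if, from
each state, only finitely many states are reachable by level transitions.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency, Lemma~\ref{l:cluster} reduces us to showing that
a bounded infinite chain $(u_n,t_n)_\nnn$ has finitely many cluster points. The
heights are nonincreasing, so they converge. Let $F$ be the finite set of directions
reachable by level transitions from one cluster point of $(u_n)_\nnn$, and let $d_F$
be the distance to $F$.

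By continuity, there is $\eta>0$ with the following property: if $w\in F$, $D\in\cD$,
and the transition by $\wh R_D$ at $w$ is not level, then $\wh R_D$ lowers the height
by at least $\eta$ at every direction within distance $\eta$ of $w$. Let $n$ be so
large that $t_n-t_{n+1}<\eta$, let $D$ be the set used at time $n$, and suppose that
$d_F(u_n)=\norm{u_n-w}<\eta$ with $w\in F$. Then the transition at $w$ is level, so
$R_{\rec D}w\in F$. Since $u_{n+1}=R_{\rec D}u_n$, nonexpansiveness gives
$d_F(u_{n+1})\le d_F(u_n)$. As $\varliminf_nd_F(u_n)=0$, we conclude that
$d_F(u_n)\to0$.
\end{proof}

\begin{corollary}\label{c:ri}
Suppose that the relative interiors of the members of $\cD$ have a common point, and
that the reflectors $R_{\aff D}$, $D\in\cD$, generate a finite group. Then $\cD$ is
tame. In particular, $\cD$ is tame if its members have a common interior point, or if
it has only one member.
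\end{corollary}

\begin{proof}
Take the common point as the origin. If $\sigma_D(q)=0$, then $q\perp\aff D$, because
$0\in\reli D$. Also $u-q\in\rec D\subseteq\aff D$. So a level transition sends $u$ to
$R_{\aff D}u$, and Proposition~\ref{p:level} applies.
\end{proof}

\begin{corollary}[halfspaces]\label{c:half}
A finite collection of closed halfspaces is tame if and only if its intersection $Z$
is nonempty and the reflections in those boundary hyperplanes that contain $Z$
generate a finite group.
\end{corollary}

\begin{proof}
Write the halfspaces as $\scal{a_i}x\le\beta_i$, with $\norm{a_i}=1$. The $i$th
transition fixes the state if $\scal{a_i}u\le0$. Otherwise it applies the reflection
$\varrho_i$ in $a_i^\perp$ to $u$ and changes the height by $-2\beta_i\scal{a_i}u$.

Suppose that $Z=\varnothing$. The function $\sum_i\max\{0,\scal{a_i}x-\beta_i\}^2$
attains its infimum, which is the squared distance from $(\beta_i)_i$ to a polyhedral
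cone. Take a minimizer as the origin. Then $J:=\{i\mid\beta_i<0\}$ is nonempty, and
$\sum_{i\in J}|\beta_i|a_i=0$. Hence $\max_{i\in J}\scal{a_i}u$ has a positive lower
bound on the unit sphere of $\spn\{a_i\}_{i\in J}$. From each direction in this span,
some transition stays in the span and raises the height by at least a fixed positive
amount. So the collection is not tame.

Now suppose that $Z\ne\varnothing$, and take the origin in $\reli Z$. The hyperplanes
containing $Z$ are those indexed by $J:=\{i\mid\beta_i=0\}$. Let $\Gamma$ be the group
generated by the $\varrho_i$, $i\in J$. Level transitions that move a state have
$i\in J$. So if $\Gamma$ is finite, then Proposition~\ref{p:level} gives tameness.

Conversely, assume tameness. The cone $\{x\mid(\forall i\in J)\ \scal{a_i}x\le0\}$
agrees with $Z$ near $0$, so it is a subspace. Its polar, the cone generated by
$\{a_i\}_{i\in J}$, is therefore a subspace too. Hence $\sum_{i\in J}\mu_ia_i=0$ for
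some $\mu_i>0$. Let $F$ be the finite set of directions reachable from a unit vector by
level transitions. We use an averaging argument; compare \cite{BCD}. For $i\in J$, the
reflection $\varrho_i$ maps $\{u\in F\mid\scal{a_i}u>0\}$ injectively into
$\{u\in F\mid\scal{a_i}u<0\}$ and reverses the sign of $\scal{a_i}u$. Thus
$\sum_{u\in F}\scal{a_i}u\le0$, with equality only if $\varrho_i(F)=F$. The relation
$\sum_{i\in J}\mu_ia_i=0$ forces equality for all $i\in J$. So every unit vector has a
finite $\Gamma$-orbit, and $\Gamma$ is finite.
\end{proof}

\section{Two limiting examples}\label{s:examples}

\subsection{Neither a common point nor periodic orders suffice}

Our first example is a version, with reflectors, of the construction of Protasov and
Jungers \cite[Section~4]{PJ}.

\begin{example}
Let $\cD$ consist of two lines through the origin of $\RR^2$ whose angle is an
irrational multiple of $\pi$. The reflectors preserve the norm, yet $\cD$ is not tame,
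by Corollary~\ref{c:flats}. So the exceptional set in Theorem~\ref{t:generic} cannot be
dropped. By Theorem~\ref{t:main}, there is a halfplane $H$ for which some
$(\cR_{\cD,\{2\}}\cup\{P_H\})$-sequence is unbounded.

No periodic order detects this. Indeed, $\norm{P_Hx}^2-\norm x^2$ is bounded above, so
every such sequence satisfies $\norm{x_n}=O(\sqrt n)$. By Kohlberg's theorem
\cite{Kohlberg}, every piecewise affine nonexpansive self-mapping $T$ of a Euclidean
space admits vectors $p$ and $v$ with $T(p+rv)=p+(r+1)v$ for all $r\ge0$. For a
composition of our three operators, the growth bound forces $v=0$. So every composition
has a fixed point, and every periodic order gives a bounded sequence.
\end{example}

\subsection{Polytopes cannot be replaced by compact convex sets}

\begin{example}
In $\RR^2$, let $u:=(0,1)$, let $D_\pm$ be the closed unit discs centred at $\pm u$,
and let $C:=\{1\}\times\RR$. The discs touch at $0$. Let $x\in C$, $x':=R_{D_-}x$, and
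$x'':=R_{D_+}x'$. Since $P_{D_-}x\ne0$, we have
\[
\scal{x+x'}u=2\scal{P_{D_-}x}u<0
\quad\text{and}\quad
\scal{x'+x''}u=2\scal{P_{D_+}x'}u\ge0 .
\]
Hence the continuous mapping $P_CR_{D_+}R_{D_-}\colon C\to C$ strictly increases the
second coordinate. It has no fixed point, so its iterates tend to infinity. In
contrast, two intersecting polygons and a line always give bounded sequences, by
Corollary~\ref{c:polytopes} and Theorem~\ref{t:main}.
\end{example}

Two matters are not settled here. We give no algorithm that decides tameness for
arbitrary rational polyhedra. Also, for general data on the boundary of the cone
$\mathbf G$, we do not characterize boundedness under the reflections alone.

\end{document}
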